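# When Tail-Risk Forecasts Over-Predict: Sharp Finite-Sample Bias Bounds for Every Monotone Hazard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel-tail method forecasts the worst of $N$ deployment risk scores from the top $k$ of $m$ evaluation scores. Schwarzer and Niekum (2026a) expand its error into a rank term, a curvature term and a remainder. Their expansion requires a smooth, nearly exponential tail and holds on a restricted event, and they obtain the signs of its terms from simulation and a calculation at nominal ranks. We give an exact decomposition, valid for every score distribution, whose remainder is explicit and nonnegative. We then prove that the expected curvature kernel is positive at every depth whenever $m\ge k\ge4$ and $N\ge10m$. Consequently, the mean error is at least the mean rank term for every increasing-hazard distribution with a finite mean, and at most that term for every decreasing-hazard one. The bounds have no error term, and exponential scores attain both. The statement fails for $k=2$ and $k=3$. For large $k$, over-prediction on the whole increasing-hazard class begins at $\log(N/m)\sim4\gamma k/\log^2k$, where $\gamma$ is Euler's constant.

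## 1. Introduction

A deployed model meets far more inputs than any evaluation can test, so its worst behavior has to be forecast. The direction of the forecast's error matters: a high forecast may delay a release, while a low one may approve an unsafe model.

Jones et al. (2025) make the forecast by fitting a line to the largest evaluation scores on a log-survival scale. Schwarzer and Niekum (2026a, Proposition 1) expand the error of this method, and argue that it typically over-predicts and that an increasing hazard rate adds to the over-prediction. Their expansion does not yield an inequality for the bias. It holds only on an event, its remainder has no sign, and the sign of its expected curvature coefficient is left to empirical checks. It also excludes uniform and Pareto tails, where their simulations show a large remainder.

We show that the proposed link between hazard and bias is an exact inequality at every evaluation size. The starting point is that the forecast is a convex function of the sorted scores. This signs the remainder and reduces the problem to tails with a single kink. For those tails, memorylessness leaves a comparison between $k-1$ expected regression slopes, which we prove uniformly in $k$.

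## 2. Related work

**Forecasting rare failures.** The estimator is due to Jones et al. (2025). The closest work is Schwarzer and Niekum (2026a), from whom we take the setting and the division into rank, curvature and occupancy effects. Their expanded version (2026b) keeps the asymptotic form of the decomposition and notes that other plotting positions can cancel the mean rank term. We study the standard positions and bound the mean of the entire error.

**Least-squares tail estimation.** Schultze and Steinebach (1996) proved consistency of least-squares tail estimators, and Csörgő and Viharos (1997) proved their asymptotic normality. Gabaix and Ibragimov (2011) identified the $\log^2k/(4k)$ bias of rank regression on exact power laws, which reappears in Proposition 3. These results let $k$ grow, whereas our main theorem holds at each fixed $k$.

**Monotone hazard rates.** Comparing a monotone-hazard distribution with the exponential is a classical idea (Hanson and Koopmans, 1964; van Zwet, 1964; Barlow and Proschan, 1966), recently extended to generalized order statistics by Arab et al. (2026). That work treats order statistics and their linear combinations. The Gumbel-tail forecast is nonlinear and is not monotone in the spacings, so those comparisons do not apply directly (Section 4.2).

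## 3. Background: the inverse line fit and its error

### 3.1. Scores and depths

Let $F$ be the score distribution and $q(t)=F^{-1}(1-e^{-t})$, $t>0$, its tail-quantile curve. Let $Z=(Z_1>\dots>Z_k)$ be the top $k$ of $m$ independent $\mathrm{Exp}(1)$ variables, with $m\ge k\ge2$. Let $Z^*$ be the maximum of $N$ further ones. The top evaluation scores are $X=q(Z)$, where functions act coordinatewise, and the deployment maximum is $q(Z^*)$. We call $y=\log m$ the anchor and write $q'$ for the right derivative.

We say that $F$ has *increasing hazard* if $q$ is concave, and *decreasing hazard* if $q$ is convex. The first class contains every log-concave density, including the Gaussian, uniform and Beta(2,2). The second contains the Pareto laws and all scale mixtures of exponentials.

Throughout,
$$n=k-1,\qquad H_j=\sum_{l\le j}\frac1l,\qquad \ell_j=\frac{\log j!}{j}.$$

### 3.2. Forecast error

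Put $a_j=-\log j$, so that $\bar a=-\ell_k$. For $x,x'\in\mathbb R^k$, define
$$\langle x,x'\rangle=\sum_{j\le k}(x_j-\bar x)(x'_j-\bar x'),\qquad A(x)=\langle a,x\rangle,\qquad B(x)=\langle x,x\rangle .$$
Call $x$ *sorted* if $x_1\ge\dots\ge x_k$. Regressing $a$ on a sorted $x$ and inverting the line at offset $r\ge0$ gives
$$J(x)=\bar x+c\,\sigma(x),\qquad \sigma(x)=\frac{B(x)}{A(x)},\qquad c=r+\ell_k .$$
For constant $x$ we set $\sigma(x)=0$, the continuous extension. The usual offset is $r=\log(N/m)$, and Weibull plotting positions give $r=\log\frac{N+1}{m+1}$. The forecast error, the rank variable and its mean are
$$\Delta=J(q(Z))-q(Z^*),\qquad \xi=J(Z)-Z^*,\qquad b=\mathbb E\xi .$$
A positive $\Delta$ is an over-prediction. The number $b$ does not depend on $F$.

## 4. Theory: an exact decomposition and its signs

### 4.1. The decomposition

The derivative of $J$ at a sorted nonconstant $z$ is the linear map
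$$J_z(x)=\bar x+c\left(\frac{2\langle z,x\rangle}{A(z)}-\frac{B(z)A(x)}{A(z)^2}\right).$$
Define the random linear functional $\mathcal L(f)=J_Z(f(Z))-f(Z^*)$. The *curvature kernel* records its response to a kink at depth $t$:
$$\mathcal W(t)=-\mathcal L(h_t),\qquad h_t(z)=\begin{cases}(t-z)_+,&t\le y,\\ (z-t)_+,&t>y.\end{cases}$$

**Theorem 1** (exact decomposition). *For every $F$ and every real $s$, almost surely*
$$\Delta=s\,\xi+\mathcal L(q-s\,\mathrm{id})+\mathcal R,\qquad \mathcal R=\frac{c}{A(X)}\,B\!\left(X-\frac{A(X)}{A(Z)}Z\right)\ge0, \tag{1}$$
*where $\mathcal R=0$ if $X$ is constant. Moreover:*

*(a) If $q$ is a difference of two convex functions, then*
$$\Delta=q'(y)\,\xi-\int\mathcal W(t)\,dq'(t)+\mathcal R. \tag{2}$$
*If both functions are integrable against $e^{-t}dt$, expectations may be taken term by term and under the integral.*

*(b) If the chord slopes of $q$ on $[Z_k,Z_1]$ lie in $[s_-,s_+]$ with $s_->0$, then $\mathcal R\le c\,\sigma(Z)(s_+-s_-)^2/s_-$.*

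The proof is in Appendix A. The coefficients of $\mathcal L$ are bounded in terms of $k$ and $r$ alone. Inserting Taylor's formula for $q$ in (1) and using (b) therefore recovers the expansion of Schwarzer and Niekum, without their lower bound on $A(Z)$. Their curvature term is $\frac12q''(y)\,\mathcal L((\cdot-y)^2)$.

### 4.2. Curvature and hazard

Let $\Phi(t)$ be the mean forecast error for the kinked curve $z\mapsto(z-t)_+$, and define $W$ from it:
$$\Phi(t)=\mathbb EJ((Z-t)_+)-\mathbb E(Z^*-t)_+,\qquad W(t)=b\,1\{t\le y\}-\Phi(t).$$

**Main result.** On average, curvature at every depth moves the error in the same direction.

**Theorem 2** (sharp bias bounds). *Let $m\ge k\ge4$ and $\log10\le r\le\log(N/m)$, and let $F$ have a finite mean.*

*(a) For every $t>0$,*
$$\mathbb E\mathcal W(t)\ \ge\ W(t)\ \ge\ \begin{cases}0.7\,(1-e^{-t})^m,&t\le y,\\ 0.05\,me^{-t},&t>y.\end{cases}$$

*(b) If $F$ has increasing hazard, then*
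$$\mathbb E\Delta\ \ge\ b\,q'(y)+\int W\,|dq'|\ \ge\ b\,q'(y).$$

*(c) If $F$ has decreasing hazard, then*
$$\mathbb E\Delta\ \le\ b\,q'(y)-\int W\,dq'\ \le\ b\,q'(y).$$

*Within either class, $\mathbb E\Delta=b\,q'(y)$ if and only if $q$ is affine.*

Appendices B and C give the proof. Part (a) also settles the sign of the expected curvature coefficient of Schwarzer and Niekum in this range:
$$\mathbb E\,\mathcal L((\cdot-y)^2)=-2\int_0^\infty\mathbb E\mathcal W(t)\,dt<0 .$$

Averaging is essential. At $k=10$ and $z=(1,0,\dots,0)$, the derivative of $\sigma$ in the last spacing is about $-0.18$. Hence, for $t\le y$, the random kernel $\mathcal W(t)$ is negative when the top spacing dominates the others and $Z_{10}<t<\min(Z_9,Z^*)$.

### 4.3. The rank term

Theorem 2 reduces the worst-case sign of the bias in either class to the sign of $b$. Put $\beta=\mathbb E\sigma(Z)$ and $u_k=\ell_k-\frac1k\sum_{j\le k}\ell_j$.

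**Proposition 3** (mean rank term). *The number $\beta$ depends only on $k$, and $b=c\beta+1-H_k+H_m-H_N$. For $k\ge5$,*
$$1<\frac{1-H_k/k}{u_k}\le\beta\le\frac1{u_k}. \tag{3}$$
*If $r=\log(N/m)$, then as $k\to\infty$, uniformly in $N\ge m\ge k$,*
$$b=\left(1+O\!\left(\frac1{\log k}\right)\right)\frac{r\log^2k}{4k}-\gamma+O\!\left(\frac{\log^3k}{k}\right). \tag{4}$$

The proof is in Appendix D.

**Corollary 4** (when the forecast is conservative). *Let $m\ge k\ge4$, $N\ge10m$ and $r=\log(N/m)$, and consider distributions with finite means.*

*(a) $\mathbb E\Delta\ge0$ for every increasing-hazard $F$ if and only if $b\ge0$. Likewise, $\mathbb E\Delta\le0$ for every decreasing-hazard $F$ if and only if $b\le0$.*

*(b) At the standard choice $k=10$, every increasing-hazard $F$ satisfies*
$$\mathbb E\Delta\ge\bigl(0.21\log(N/m)-0.1\bigr)\,q'(\log m).$$

*(c) Fix $\varepsilon>0$. For all large $k$, we have $b>0$ if $r\ge(4\gamma+\varepsilon)k/\log^2k$, and $b<0$ if $r\le(4\gamma-\varepsilon)k/\log^2k$.*

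*Proof.* Part (a) follows from Theorem 2, since $q'\ge0$ and $\mathrm{Exp}(1)$ belongs to both classes. At $k=10$, (3) gives $\beta>1.2115$. Together with $\ell_{10}>1.5104$, $H_{10}<2.929$ and $H_N-H_m\le r$, this gives $b\ge0.21r-0.1$. Part (c) follows from (4). □

## 5. Scope: extensions and counterexamples

The next two extensions assume the range of $(k,m,N,r)$ in Theorem 2, and finite means.

**Hazards that are monotone only in the tail.** Suppose $q$ is concave or convex on an open half-line containing $t_0\le y$. Replace $q$ below $t_0$ by its tangent there. On $(0,t_0)$, the density of each $Z_j$ is at most $m^k(1-e^{-t_0})^{m-k}e^{-z}$, and that of $Z^*$ is at most $N(1-e^{-t_0})^{N-1}e^{-z}$. Since $J$ is Lipschitz (Appendix A), the replacement changes $\mathbb E\Delta$ by $O((1+r)\vartheta^m)$, where $\vartheta<1$ and the constant depend only on $F$, $t_0$ and $k$. The corresponding comparison with $b\,q'(y)$ holds up to this exponentially small error.

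**Rare modes.** Take a decreasing-hazard curve $q_0$ and raise its top $\epsilon$ of probability by $D>0$, so that $q(z)=q_0(z)+D\,1\{z>\log(1/\epsilon)\}$. The map $J$ is subadditive, and (11) below gives $J(x)\le(1+r)\sum_jx_j$ for sorted $x\ge0$. Hence Theorem 2(c) yields
$$\mathbb E\Delta\le b\,q_0'(y)-D\left[1-(1-\epsilon)^N-(1+r)m\epsilon\right].$$
This bounds the occupancy effect without conditioning on which sample contains the rare mode.

**Limits of the range.** Neither the restriction on $k$ nor the restriction on $N/m$ can be dropped.

**Proposition 5** (counterexamples). *Let $r=\log(N/m)$. Some decreasing-hazard $F$ has $\mathbb E\Delta>b\,q'(y)$ when $(k,m,N)$ is $(2,2,20)$ or $(3,3,30)$, and also when $N=m$ and $k$ is sufficiently large.*

The proof is in Appendix D.

## 6. Discussion

Measured in units of the slope at the anchor, the exponential has the smallest mean forecast error among increasing-hazard distributions and the largest among decreasing-hazard ones. Thus, in the range of Theorem 2 and whenever $b\ge0$, a tail need not be close to log-linear for the forecast to be conservative on average. An increasing hazard rate is enough.

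The results concern the mean error against the realized maximum, with both samples drawn independently from one distribution. They do not bound the probability that a single forecast is too low. The condition $k\ge4$ is optimal for Theorem 2 as stated, but we have not tried to find the smallest admissible ratio $N/m$.

## A. Proof of the exact decomposition

**Setup.** Let $\mathbf 1_l\in\mathbb R^k$ have ones in its first $l$ places and zeros elsewhere. A sorted vector is $x=\sum_{l\le k}d_l\mathbf 1_l$, with $d_k=x_k$ and spacings $d_l=x_l-x_{l+1}\ge0$ for $l\le n$. Put
$$\alpha_l=\ell_k-\ell_l,\qquad w_l=\frac1l-\frac1k .$$
For $j,l\le n$, direct calculation gives
$$A(\mathbf 1_l)=l\alpha_l>0,\qquad \langle\mathbf 1_j,\mathbf 1_l\rangle=jl\,w_{\max(j,l)}>0. \tag{5}$$
In particular, $B(z)/A(z)^2$ is bounded over sorted nonconstant $z$. So the coefficients of $J_z$ are $O_k(1+r)$, uniformly in $z$.

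For sorted nonconstant $x$ and $z$, expanding the square gives
$$J(x)=J_z(x)+\frac{c}{A(x)}B\!\left(x-\frac{A(x)}{A(z)}z\right). \tag{6}$$
For constant $x$ we have $J(x)=J_z(x)$. Thus $J=\max_zJ_z$ on sorted vectors. It follows that $J$ is Lipschitz, convex, positively homogeneous and subadditive there, and that $J(\int x_t\,d\nu)\le\int J(x_t)\,d\nu$ for positive measures $\nu$. The same holds for $\sigma$.

*Proof of Theorem 1.* By (6), $\Delta=\mathcal L(q)+\mathcal R$ and $\xi=\mathcal L(\mathrm{id})$. This proves (1).

Every convex $f$ on $(0,\infty)$ satisfies
$$f(z)=f(y)+f'(y)(z-y)+\int h_t(z)\,df'(t).$$
The functional $\mathcal L$ is a finite combination of point evaluations and annihilates constants, so (2) follows.

Also, $|\mathcal W(t)|$ is at most a constant times $\sum_jh_t(Z_j)+h_t(Z^*)$. Each of these depths has density at most a constant times $e^{-z}$. The last display then shows that $\mathbb E\int|\mathcal W|\,df'<\infty$ when $f$ is integrable against $e^{-z}$. Fubini's theorem completes (a).

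For (b), let $d_l$ be the spacings of $Z$. The spacings of $X$ are $s_ld_l$ with $s_l\in[s_-,s_+]$. By (5), $\bar s=A(X)/A(Z)$ lies in the same interval, and
$$B(X-\bar sZ)=\sum_{j,l\le n}(s_j-\bar s)(s_l-\bar s)d_jd_l\langle\mathbf 1_j,\mathbf 1_l\rangle\le(s_+-s_-)^2B(Z).$$
Divide by $A(X)\ge s_-A(Z)$. □

## B. The mean slope after $i$ exceedances

**Setup.** Let $E_1,E_2,\dots$ be independent $\mathrm{Exp}(1)$ variables. For $0\le i\le n$, define
$$V^{(i)}=\sum_{l\le i}\frac{E_l}{l}\mathbf 1_l,\qquad \beta_i=\mathbb E\,\sigma(V^{(i)}).$$
By the representation of Rényi (1953), $V^{(i)}$ has the law of $i$ sorted independent exponentials followed by $k-i$ zeros, and $Z-Z_k\mathbf 1_k$ has the law of $V^{(n)}$. In particular, $\beta=\beta_n$. The goal of this appendix is Lemma 8, which compares $\beta_i$ with $\beta_n$.

### B.1. Constants

Let $\bar\ell_i$ and $v_i$ be the mean and variance of the uniform distribution on $\ell_1,\dots,\ell_i$. Put
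$$\omega_j=\ell_{j+1}-\ell_j,\qquad u_i=\ell_i-\bar\ell_i,\qquad \mu_i=\ell_k-\bar\ell_i=\alpha_i+u_i .$$
Then $\alpha_1,\dots,\alpha_i$ have mean $\mu_i$ and variance $v_i$, and $\mu_i$ decreases in $i$.

| $i$ | $\ell_i$ | $u_i$ | $v_i$ | $\Psi_i(\alpha_i^-)$ | $\Psi_i(\alpha_i^+)$ |
|---|---|---|---|---|---|
| 2 | 0.3466 | 0.1733 | 0.0300 | | |
| 3 | 0.5973 | 0.2826 | 0.0600 | 0.074 | 0.291 |
| 4 | 0.7945 | 0.3599 | 0.0882 | 0.060 | 0.211 |
| 5 | 0.9575 | 0.4183 | 0.1143 | 0.023 | 0.173 |
| 6 | 1.0965 | 0.4645 | 0.1384 | 0.074 | 0.157 |
| 7 | 1.2179 | 0.5021 | 0.1606 | 0.114 | 0.154 |
| 8 | 1.3256 | 0.5336 | 0.1812 | 0.148 | 0.158 |
| 9 | 1.4224 | 0.5604 | 0.2003 | 0.178 | 0.166 |
| 10 | 1.5104 | 0.5836 | 0.2182 | 0.204 | 0.176 |
| 11 | 1.5911 | 0.6039 | | | |

*Table 1.* Rounded values of closed-form expressions, none of which depends on $k$. The last two columns are defined in the proof of Lemma 8.

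**Lemma 6** (elementary bounds).

*(a) $H_j-1-\gamma\le\ell_j\le H_j-1$, and $\alpha_i\le\log\frac{k+1}{i+1}$ for $i\le k$.*

*(b) For $i\ge2$, $u_i<1-H_i/i$ and $v_i\le u_i^2$.*

*(c) For $i\ge11$, $iu_i\ge0.8i-2.16$ and $v_i/(i-2)\le8/121$. For all $i\ge2$, $v_i/(i-1)\le0.07$.*

*Proof.* We have
$$(j+1)\omega_j=\log(j+1)-\ell_j=\frac1j\sum_{l\le j}l\log\left(1+\frac1l\right),$$
which is positive and increases to $1$. Hence $H_j-\ell_j$ increases from $1$ to $1+\gamma$, and (a) follows.

The numbers $g_j=j\omega_j$ increase and satisfy $g_j<j/(j+1)$. Therefore $iu_i=\sum_{j<i}g_j<i-H_i$. Their running means $\bar g_j=\ell_{j+1}-\bar\ell_j$ also increase. The update formula for a variance gives
$$iv_i=\sum_{j<i}\frac j{j+1}\bar g_j^2\le\frac{(i-1)^2}{i}\bar g_{i-1}^2=iu_i^2 .$$

For (c), the first bound follows from $11u_{11}>6.64$ and $g_{10}>0.8$. Since $H_{11}>3$, part (b) gives $v_i/(i-2)\le(i-3)/i^2\le8/121$ for $i\ge11$. Table 1 covers the last claim for $i\le10$. □

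### B.2. Moment inequalities

Fix $1\le i\le n$. Put $\Gamma_l=E_1+\dots+E_l$ and $U_l=\Gamma_l/\Gamma_i$. The variables $U_1,\dots,U_{i-1}$ are independent of $\Gamma_i$ and have the law of the order statistics of $i-1$ independent uniforms. By (5) and summation by parts, $A(V^{(i)})=\Gamma_i\mathsf A$ and $B(V^{(i)})=\Gamma_i^2\mathsf B$, where
$$\mathsf A=\alpha_i+\sum_{l<i}\omega_lU_l,\qquad \mathsf B=w_i+\sum_{l<i}\frac{U_l^2}{l(l+1)} .$$
Here $\alpha_i\le\mathsf A\le\ell_k$ and $\mathbb E\mathsf A=\mu_i$. Since $\mathbb EU_l^2=\frac{l(l+1)}{i(i+1)}$,
$$\beta_i=i\,\mathbb E[\mathsf B/\mathsf A],\qquad \mathbb E\mathsf B=\frac2{i+1}-\frac1k. \tag{7}$$
Write $M_j=\mathbb E\mathsf A^{-j}$ and
$$\theta_i=\frac{\alpha_i\,\mathbb E\mathsf B}{w_i}=\alpha_i\left(\frac{2i}{i+1}+\frac{i(i-1)}{(i+1)(k-i)}\right).$$

**Lemma 7** (slopes and negative moments).

*(a) $\beta_i\le\left(\frac{2i}{i+1}-\frac ik\right)M_1$, and $\beta_n\ge(1-H_k/k)/u_k>1$.*

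*(b) For $i\ge2$, $\beta_i-\beta_{i-1}\ge w_i(2M_1-\theta_iM_2)$.*

*(c) For $i\ge2$, $\left(\mu_i-\frac{v_i}{(i-1)\mu_i}\right)M_1\le1$.*

*(d) For $i\ge3$,*
$$\frac{M_1}{M_2}\ge\mu_i-\frac{2v_i}{(i-2)\mu_i}\qquad\text{and}\qquad \frac{M_1}{M_2}\ge\left(\frac{\alpha_1\cdots\alpha_i}{\mu_i}\right)^{1/(i-1)}.$$

*Proof.* The inequality of Harris (1960) states that two bounded, coordinatewise increasing functions of independent variables have nonnegative covariance. Both $\mathsf A$ and $\mathsf B$ are such functions of the underlying uniforms. Hence
$$\mathbb E[\mathsf B\mathsf A^{-j}]\le M_j\,\mathbb E\mathsf B\qquad(j=1,2). \tag{8}$$
With (7), this gives the first bound in (a). For the second, Jensen's inequality gives $\beta_n\ge\sigma(\mathbb EV^{(n)})$. By (5), $B(\mathbb EV^{(n)})=k-H_k$ and $A(\mathbb EV^{(n)})=ku_k$. Their ratio exceeds $1$ by Lemma 6(b).

For (b), apply the integration-by-parts identity $\mathbb Ef(E_i)-f(0)=\mathbb Ef'(E_i)$ to $\sigma(V^{(i)})$, holding the other variables fixed. By (5), $\partial B/\partial E_i=2w_i\Gamma_i$ and $\partial A/\partial E_i=\alpha_i$. Thus
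$$\beta_i-\beta_{i-1}=\mathbb E\left[2w_i\mathsf A^{-1}-\alpha_i\mathsf B\mathsf A^{-2}\right],$$
and (8) gives (b).

Next, let $S=\Gamma_i\mathsf A=\sum_{l\le i}\alpha_lE_l$ and $\varphi(s)=\mathbb Ee^{-sS}=\prod_{l\le i}(1+s\alpha_l)^{-1}$. Put $\kappa=\sum\alpha_l^2/\sum\alpha_l=\mu_i+v_i/\mu_i$. Jensen's inequality, with weights proportional to $\alpha_l$, gives
$$-\frac{\varphi'(s)}{\varphi(s)}=\sum_{l\le i}\frac{\alpha_l}{1+s\alpha_l}\ge\frac{i\mu_i}{1+s\kappa}.$$
Multiply by $(1+s\kappa)\varphi(s)$ when $i\ge2$, and by $s(1+s\kappa)\varphi(s)$ when $i\ge3$. Integrate by parts over $(0,\infty)$, using $\varphi(s)=O(s^{-i})$, $\int\varphi=\mathbb ES^{-1}$ and $\int s\varphi=\mathbb ES^{-2}$. The results are
$$1\ge(i\mu_i-\kappa)\,\mathbb ES^{-1},\qquad \mathbb ES^{-1}\ge(i\mu_i-2\kappa)\,\mathbb ES^{-2}.$$
By independence, $\mathbb ES^{-1}=M_1/(i-1)$ and $\mathbb ES^{-2}=M_2/((i-1)(i-2))$. This proves (c) and the first bound in (d).

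Finally, integrating $\exp(-\sum\alpha_lx_l)$ over the positive orthant in simplex coordinates gives the classical identity $M_i=1/(\alpha_1\cdots\alpha_i)$. Hölder's inequality gives $M_2^{i-1}\le M_1^{i-2}M_i$. Together with $M_1\ge1/\mu_i$, this proves the second bound in (d). □

### B.3. The comparison

**Lemma 8** (slope comparison). *Let $k\ge4$ and $r\ge2.3$, and put $\delta_i=c\beta_i-\sum_{l\le i}w_l$. Then $\delta_n>1.72$, and $\delta_i\le\delta_n$ for $0\le i\le n$.*

*Proof.* The two claims say that $c\beta_n>1.72+\sum_{l\le n}w_l$ and $c(\beta_n-\beta_i)\ge\sum_{i<l\le n}w_l$. Both persist when $c$ increases, so we may take
$$c=\ell_k+2.3=\mu_i+\bar\ell_i+2.3 .$$
Since $\sum_{l\le n}w_l=H_k-1$, Lemmas 6(a) and 7(a) give $\delta_n\ge2.3-\gamma>1.72$. Also $\delta_0=0$. We prove two statements for $i\ge1$:

1. If $\mu_i>2.4$, then $\delta_i<1.71$.
2. If $\mu_i\le2.4$ and $i\ge2$, then $\delta_i\ge\delta_{i-1}$.

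These suffice. Because $\mu_i$ decreases, either the first applies to $i$ or the second applies to every later index.

**Step 1.** Let $\mu_i>2.4$. Lemmas 6(c) and 7(c) give $M_1\le1/(\mu_i-0.03)$. This also holds for $i=1$, where $\mathsf A=\mu_1$. The ratio $c/(\mu_i-0.03)$ lies between $1$ and $(4.7+\bar\ell_i)/2.37$. Hence Lemma 7(a) gives
$$\delta_i=c\beta_i+\frac ik-H_i\le\frac{2i}{i+1}\cdot\frac{4.7+\bar\ell_i}{2.37}-H_i .$$
Averaging $\ell_j\le H_j-1$ gives $\bar\ell_i\le\frac{i+1}iH_i-2$. Using $H_i\ge\log(i+1)$ and then maximizing over real values of $i+1$, we obtain
$$2.37\,\delta_i\le5.4-\frac{5.4}{i+1}-0.37\log(i+1)\le5.4-0.37\left(1+\log\frac{5.4}{0.37}\right)<4.04 .$$
Thus $\delta_i<1.71$.

**Step 2.** Let $\mu_i\le2.4$ and $i\ge2$. It suffices to prove
$$\theta_i\le\frac{M_1}{M_2}\left(2-\frac{\mu_i}c\right). \tag{9}$$
Indeed, Lemma 7(b) then gives $c(\beta_i-\beta_{i-1})\ge w_i\mu_iM_1\ge w_i$. There are three cases.

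*Case $i=2$.* Here $M_1/M_2\ge\alpha_2$, because $\mathsf A\ge\alpha_2$, and $\theta_2/\alpha_2=\frac43+\frac2{3(k-2)}$. If $k\ge6$, the last ratio is at most $3/2$, and $\mu_2/c<1/2$ since $\bar\ell_2+2.3>2.4$. If $k\in\{4,5\}$, it is at most $5/3$, and $\mu_2/c<1/3$ since $\mu_2<1$ and $c>3$. So (9) holds.

*Case $i\ge3$ and $k\le5$.* The pairs $(k,i)$ are $(4,3)$, $(5,3)$ and $(5,4)$. The second bound in Lemma 7(d) gives $M_1/M_2>0.38,\ 0.57,\ 0.40$, respectively, while $\theta_i<0.60,\ 0.82,\ 0.66$. In each case $\mu_i/c<0.2$, so (9) holds.

*Case $i\ge3$ and $k\ge6$.* Put
$$\rho=\frac{2v_i}{i-2},\qquad p=\frac{i(i-1)}{(i+1)^2},\qquad \chi(\alpha)=\frac{\alpha}{e^\alpha-1},\quad\chi(0)=1 .$$
For $\alpha\ge0$, write $\mu=\alpha+u_i$ and define
$$\Psi_i(\alpha)=\left(\mu-\frac\rho\mu\right)\left(2-\frac{\mu}{\alpha+\ell_i+2.3}\right)-\frac{2i}{i+1}\alpha-p\,\chi(\alpha).$$
Lemma 6(a) gives $k-i\ge(i+1)(e^{\alpha_i}-1)$, so $\theta_i\le\frac{2i}{i+1}\alpha_i+p\chi(\alpha_i)$. By the first bound in Lemma 7(d), inequality (9) follows from $\Psi_i(\alpha_i)\ge0$.

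The function $\Psi_i$ is concave. Indeed, $\chi$ is convex, and with $d=\bar\ell_i+2.3$ the first product equals
$$\mu+d-\frac{2\rho}{\mu}-\frac{d^2-\rho}{\mu+d},$$
where $\rho\le2<d^2$. So it is enough to check $\Psi_i$ at the ends of an interval containing $\alpha_i$. The upper end is $\alpha_i^+=2.4-u_i$.

For $3\le i\le10$, take the lower end $\alpha_i^-=\ell_{\max(6,i+1)}-\ell_i$. Table 1 shows that all sixteen endpoint values are positive.

For $i\ge11$, take the lower end $0$. We use Lemma 6 together with $p\le1-\frac{2.8}{i+1}\le1-\frac{2.56}i$, $\ell_i>1.59$ and $\bar\ell_i>0.987$. At the lower end,
$$\Psi_i(0)\ge u_i\left(2-\frac49-\frac1{3.89}\right)-p\ge1.29\left(0.8-\frac{2.16}i\right)-1+\frac{2.56}i\ge0.032-\frac{0.23}i>0 .$$
At the upper end, $\chi(\alpha_i^+)\le\chi(1.4)<0.459$, so
$$\begin{aligned}\Psi_i(\alpha_i^+)&\ge\frac{4.8+2iu_i}{i+1}-\frac{2\rho}{2.4}-\frac{2.4^2}{4.7+\bar\ell_i}-0.459\,p\\ &\ge\left(1.6-\frac{1.12}{i+1}\right)-0.111-1.013-\left(0.459-\frac{1.28}{i+1}\right)>0 .\end{aligned}$$
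This proves (9) in every case. □

## C. Proof of the bias bounds

By (6), $\mathbb E\mathcal L((\cdot-t)_+)\le\Phi(t)$. Since $(t-z)_+=(z-t)_+-(z-t)$, we have
$$\mathcal W(t)=\xi\,1\{t\le y\}-\mathcal L((\cdot-t)_+).$$
Hence $\mathbb E\mathcal W(t)\ge W(t)$. We bound $W$ on each side of the anchor and then deduce parts (b) and (c) of Theorem 2.

### C.1. Kinks below the anchor

Let $K_t$ count the $m$ evaluation depths that exceed $t$. Given $K_t=i$, their excesses over $t$ are $i$ independent exponentials. The $n$ spacings of $x=(Z-t)_+$ therefore have the same law as those of $V^{(\min(i,n))}$. Since $J(x)-x_1=c\,\sigma(x)-\sum_{l\le n}lw_ld_l$,
$$\Phi(t)=\mathbb E\delta_{\min(K_t,n)}+\mathbb E(Z_1-t)_+-\mathbb E(Z^*-t)_+,\qquad b=\delta_n+\mathbb EZ_1-\mathbb EZ^*. \tag{10}$$
For $t\le y$, Lemma 8 gives
$$\begin{aligned}W(t)&=\mathbb E\bigl[\delta_n-\delta_{\min(K_t,n)}\bigr]+\mathbb E\min(Z_1,t)-\mathbb E\min(Z^*,t)\\ &\ge1.7\,\Pr(K_t=0)-\mathbb E(t-Z_1)_+ .\end{aligned}$$
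Because $me^{-z}\ge1$ for $z\le y$,
$$\mathbb E(t-Z_1)_+=\int_0^t(1-e^{-z})^m\,dz\le\int_0^tme^{-z}(1-e^{-z})^{m-1}\,dz=(1-e^{-t})^m .$$
The last expression is $\Pr(K_t=0)$, so $W(t)\ge0.7(1-e^{-t})^m$.

### C.2. Kinks above the anchor

For $l\le n$, equation (5) gives
$$J(\mathbf 1_l)=l\left(\frac1k+\frac{c\,(k-l)}{kA(\mathbf 1_l)}\right)=1+(r+\ell_l)\frac{1-l/k}{\alpha_l}.$$
The ratio $A(\mathbf 1_l)/(k-l)=\bar a-\frac1{k-l}\sum_{j>l}a_j$ increases in $l$, so $J(\mathbf 1_l)/l$ decreases.

For $k\ge4$ we have $(1-1/k)/\alpha_1\le0.95$ and $(1-2/k)/\alpha_2\le1.12$. Table 1 gives these for $k\le7$, and for $k\ge8$ they follow from $\alpha_1>1.32$ and $\alpha_2>0.97$. Thus $J(\mathbf 1_1)\le1+0.95r$, and $J(\mathbf 1_l)\le l(0.7+0.56r)$ for $2\le l\le n$. The latter also holds for $J(\mathbf 1_k)=1$. By subadditivity and $\sum_{l\le k}ld_l=\sum_jx_j$, every sorted $x\ge0$ satisfies
$$J(x)\le(0.7+0.56r)\sum_jx_j+(0.3+0.39r)(x_1-x_2). \tag{11}$$

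Now let $t>y$, $\lambda=me^{-t}\in(0,1)$ and $x=(Z-t)_+$. Then $\mathbb E\sum_jx_j\le\lambda$, and
$$\mathbb E(x_1-x_2)=\Pr(K_t\ge1)=1-(1-\lambda/m)^m\le1-(1-\lambda/4)^4\le\min(\lambda,\ 0.3+0.4\lambda).$$
The last inequality follows from the tangents to this concave function at $0$ and $1$. Hence $\mathbb EJ(x)\le g(\lambda)$, where $g$ is linear on $[0,\frac12]$ and on $[\frac12,1]$, with
$$g(0)=0,\qquad g(\tfrac12)=0.5+0.475r,\qquad g(1)=0.91+0.833r .$$

On the deployment side,
$$f(\lambda):=\mathbb E(Z^*-t)_+=\int_0^{\lambda/m}\frac{1-(1-s)^N}{s}\,ds$$
is concave, because the integrand decreases, and $f(0)=0$. Also $f(\lambda)\ge H_N-t\ge r+\gamma+\log\lambda$. For $r\ge2.3$ this gives
$$(f-g)(\tfrac12)\ge0.525r-0.616>0.5,\qquad (f-g)(1)\ge0.167r-0.333>0.05 .$$
Concavity on each half-interval yields $W(t)\ge f(\lambda)-g(\lambda)\ge0.05\lambda$. This completes part (a).

### C.3. Monotone hazards

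If $q$ is concave, then $dq'\le0$. Taking expectations in (2) and using $\mathcal R\ge0$ and $\mathbb E\mathcal W\ge W$ proves (b).

If $q$ is convex, then $q(0+)$ and $q'(0+)\ge0$ are finite, since $q$ is also nondecreasing. Therefore
$$q(z)=q(0+)+q'(0+)z+\int_{(0,\infty)}(z-t)_+\,dq'(t).$$
Subadditivity of $J$ gives
$$\Delta\le q'(0+)\,\xi+\int\bigl[J((Z-t)_+)-(Z^*-t)_+\bigr]\,dq'(t).$$
Both terms in the bracket are nonnegative with expectations $O(e^{-t})$, and $\int e^{-t}dq'(t)<\infty$ because $F$ has a finite mean. Fubini's theorem gives
$$\mathbb E\Delta\le b\,q'(0+)+\int\Phi\,dq'=b\,q'(y)-\int W\,dq',$$
which proves (c).

Since $W>0$ everywhere, $\mathbb E\Delta=b\,q'(y)$ forces $dq'=0$ in either class. Conversely, an affine $q$ gives $\Delta=q'(y)\xi$. □

## D. The rank term and the counterexamples

*Proof of Proposition 3.* We have $\beta=\beta_n$, $\mathbb EZ_1=H_m$ and $\mathbb EZ^*=H_N$, so (10) gives the formula for $b$. The lower bound in (3) is Lemma 7(a).

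For the upper bound, use Lemma 7(a) and (c) at $i=n$, where $v_n\le u_n^2\le\mu_n^2$ and $\mu_n=ku_k/n$. For $n\ge4$ this gives
$$\beta\le\frac{n^2(n-1)}{(n+1)^2(n-2)}\cdot\frac1{u_k}\le\frac1{u_k}.$$

Stirling's formula gives $\log j-\ell_j=1-\frac{\log j}{2j}+O(1/j)$. Hence
$$ku_k=\sum_{j\le k}(\log j-\ell_j)=k-\tfrac14\log^2k+O(\log k),$$
and (3) gives $\beta=1+\frac{\log^2k}{4k}+O(\frac{\log k}k)$. Finally,
$$b=(\beta-1)(r+\ell_k)+(\ell_k+1-H_k)+(r+H_m-H_N).$$
The middle term is $-\gamma+O(\frac{\log k}k)$. For $r=\log(N/m)$, the last is $O(1/m)$. This proves (4). □

*Proof of Proposition 5.* Note first that $\mathbb E(Z^*-y)_+\le H_N-y+y(1-1/m)^N$.

For $(k,m,N)=(2,2,20)$ this bound is less than $2.91$. Here $\beta_1=1/\log2$, so
$$\mathbb EJ((Z-y)_+)=\tfrac12+\tfrac34c\beta_1>3.36 .$$

For $(3,3,30)$ the bound is less than $2.897$. Here $c>2.8998$, $\beta_1=2/(3\ell_3)>1.116$ and, by (7),
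$$\beta_2=\int_0^1\frac{1/3+s^2}{\ell_3-\ell_2+\ell_2s}\,ds=1.501\ldots$$
Therefore
$$\mathbb EJ((Z-y)_+)=\tfrac13+c\left(\tfrac{12}{27}\beta_1+\tfrac7{27}\beta_2\right)>2.899 .$$

In both cases $\Phi(y)>0$, and by continuity $\Phi(t)>0$ for some $t>y$. The convex curve $q(z)=(z-t)_+$ then has $\mathbb E\Delta>0=b\,q'(y)$.

Now let $N=m$, so that $c=\ell_k\ge\mathsf A$. By (7),
$$\delta_i\ge\frac{2i}{i+1}-H_i=-\sum_{l\le i}\frac{l-1}{l(l+1)}\ge-\frac i6 .$$
For $q(z)=(z-y)_+$, equation (10) gives $\mathbb E\Delta\ge-\mathbb EK_y/6=-1/6$. But $q'(y)=1$, and $b\to-\gamma<-1/6$ as $k\to\infty$ by (4). □
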